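# Which Network Equations Admit Size-Independent Statistical Solvers? A Classification for Scalar Unknowns with Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Statistical Solvers (DSS) are Graph Neural Networks trained on the residual of a system of equations. Their approximation theorem uses a depth that grows with the diameter, yet in experiments they succeed on graphs larger than those seen in training. This paper determines when a depth independent of the size suffices, for the following class of problems. Each node carries one scalar unknown, confined to an interval, and one balance equation, which becomes an inequality at the ends of that interval. The equations are assembled, with arbitrary topology and positive weights, from a compact library of $C^1$ device laws that includes linear conductors, shunts and sources.

We prove that bounded depth suffices for all distributions exactly when the Jacobians of the devices are all symmetric, or all nonpositive off the diagonal, or all accretive in one $\ell^p$ norm. In these cases $O(\varepsilon^{-1}\log\varepsilon^{-1})$ updates give expected mean squared residual $\varepsilon$. For every other library, no bounded depth suffices, even with unlimited width and random identifiers, and making every residual small is PPAD-hard. The main step is a converse to the classical uniqueness theorems: if solutions are unique on all networks with a shunt at every node, then all the devices are accretive for a single exponent $p\in[1,\infty]$.

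## 1 Introduction

Discretized partial differential equations, electrical circuits and power grids have a common form: devices are attached to nodes, and the currents must balance at each node. Donon et al. [1] proposed to train a Graph Neural Network (GNN) directly on the violation of such equations, so that no solved instance is needed. They proved that their Deep Statistical Solvers approximate the solution on a compact family of connected graphs, if the solution is unique and continuous and the node inputs are distinct. The depth used is the diameter plus two. They also observed *super-generalization*: a solver trained on meshes of about 500 nodes remained accurate from 100 to 1000 nodes.

A theorem about graphs of bounded size cannot explain this observation. One would like to know for which physical laws a fixed depth serves networks of all sizes, and what uniqueness has to do with it.

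Several lines of work bear on these questions. Depth lower bounds for GNNs are known for combinatorial tasks [2], size generalization is studied in [3, 4], and the depth needed on power grids is examined through polynomial filters in [5]. Thapper and Živný [6] classified the minimization of sums of cost functions on finite domains, and Barto and Butti [7] related such problems to anonymous message passing. That theory lets one impose any number of constraints on a variable. A network has exactly one equation per unknown and always has an equilibrium, so it needs a different classification. The closest result we know of is due to Cai and Daskalakis [8]: network games made of zero-sum interactions are tractable, those made of coordination interactions have a potential, and mixtures are PPAD-hard. As for uniqueness, monotonicity is a classical sufficient condition [9], with non-Euclidean versions [12]. Exact criteria concern the principal minors of one given network [10, 11].

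All results below are for scalar unknowns with interval limits, and for compact $C^1$ libraries containing conductors, shunts and sources. The first contribution identifies the libraries whose shunted networks all have unique solutions. They are those accretive in some $\ell^p$ norm, and they are exactly those for which, at any accuracy and degree bound, one DSS serves every network. The second contribution treats the expected loss, which is the objective of [1]. Exactly two more kinds of library become solvable at bounded depth, the reciprocal and the cooperative ones. The third contribution shows that the same boundary is computational: beyond it, making all residuals small is PPAD-hard. The iterations used in the positive cases are classical [12, 13]. What is new is that the list of cases is complete.

Section 2 defines the problem and Section 3 builds the solver. Section 4 states the classification, Section 5 applies it to discretized PDEs and power flow, and Section 6 concludes. Full proofs are in Appendix A.

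## 2 Definitions and Problem Statement

This section describes how equations are assembled from a library, and gives two meanings to solving them at all sizes.

### 2.1 Notations and Definitions

**Libraries** A *device* with $s$ ports is a $C^1$ map $\varphi:[0,1]^s\to\mathbb R^s$. Its $j$-th coordinate is the *current* drawn at port $j$. A *library* is a finite union of families $(\varphi_a)$, each with a fixed number of ports. In each family, $a$ ranges over a compact subset of a Euclidean space, and $\varphi_a(u)$ and $D\varphi_a(u)$ are continuous in $(a,u)$. Every library is assumed to contain:

- the *conductor* $(u_1,u_2)\mapsto(u_1-u_2,\,u_2-u_1)$;
- the *shunt* $u\mapsto u$;
- the *sources* $u\mapsto1$ and $u\mapsto-1$.

Let $r$ be the largest number of ports and $\mathcal J$ the set of all Jacobians $D\varphi_a(u)$. Let $L\ge1$ bound the absolute values of all currents, and the absolute row and column sums of all $J\in\mathcal J$.

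**Networks** A network $G$ has finitely many nodes $i$, each with *limits* $[\alpha_i,\beta_i]\subseteq[0,1]$. If $\alpha_i=\beta_i$, then $i$ is a *Dirichlet node*. It also has finitely many devices $e$, each with a parameter $a_e$, a weight $w_e>0$, and its ports attached to distinct nodes. Nodes carrying no device are discarded. The *degree* of $G$ is the largest number of devices at a node. The *mass* of node $i$ is $m_i=\sum_{e\ni i}w_e$, and we set $\mu_i=m_i/\sum_jm_j$.

**States and loss** A state is a vector $U\in\prod_i[\alpha_i,\beta_i]$. Write $U_e$ for its values at the ports of $e$, and $j(e,i)$ for the port of $e$ attached to $i$. Let $\Pi=(\Pi_i)$ be the coordinatewise projection onto the limits. Define

$$F_i(U)=\frac1{m_i}\sum_{e\ni i}w_e\,\varphi_{a_e,j(e,i)}(U_e),\qquad R_i(U)=U_i-\Pi_i\big(U_i-F_i(U)\big),\tag{1}$$

$$\ell(U,G)=\sum_i\mu_iR_i(U)^2.\tag{2}$$

When the limits are inactive, $R_i=F_i$, and (2) is a normalized form of the residual loss of [1].

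An *equilibrium* is a state of zero loss. At a non-Dirichlet node, this requires a total current that is zero strictly between the limits, nonnegative at the lower limit, and nonpositive at the upper limit. By Brouwer's theorem, every network has an equilibrium.

**Three kinds of libraries** A library is

- *reciprocal* if every $J\in\mathcal J$ is symmetric;
- *cooperative* if every $J\in\mathcal J$ has nonpositive off-diagonal entries;
- *passive* if there is one $p\in[1,\infty]$ for which every $J\in\mathcal J$ is $p$-accretive.

For $1<p<\infty$, a matrix $J$ is $p$-accretive if

$$\sum_j\operatorname{sign}(x_j)\,|x_j|^{p-1}(Jx)_j\ge0\quad\text{for all }x.\tag{3}$$

For $p=1$ the condition is $J_{jj}\ge\sum_{k\ne j}|J_{kj}|$ for all $j$. For $p=\infty$ it is $J_{jj}\ge\sum_{k\ne j}|J_{jk}|$ for all $j$. Conductors, shunts and sources satisfy all of these conditions.

**Interaction Graphs** The Interaction Graph of $G$ has a vertex for each node and for each device. The edge between $i$ and $e$ carries a label $A_{ie}=A_{ei}$, made of $w_e/m_i$ and the indicator vector of the port $j(e,i)$. The input $B_v$ records the kind of the vertex $v$, together with its limits or its parameter.

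**Local solvers** Give every vertex an independent uniform identifier in $[0,1]$, and let all vertices share a random seed. A *local solver of depth $k$* computes $U_i$ as a measurable function of the seed, the number of nodes, and the rooted ball of radius $k$ around $i$, with its data, weights and identifiers. There is no bound on width or computation.

### 2.2 Problem Statement

**Uniform solvability** A library is *uniformly solvable* if, for all $\varepsilon>0$ and $D$, one DSS has loss at most $\varepsilon$ on every network of degree at most $D$.

**Statistical solvability** A library is *statistically solvable* if, for all $\varepsilon>0$ and $D$, there is a depth $k$ with the following property. For every distribution $\mathcal D$ on networks of degree at most $D$, some local solver of depth $k$ has expected loss at most $\varepsilon$.

**Discussion** The first notion is super-generalization to all sizes and topologies. The second asks much less, since the solver may be discontinuous, randomized and tailored to $\mathcal D$. Only its depth is fixed in advance. Our goal is to characterize both.

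## 3 Deep Statistical Solver Architecture

The positive results rest on the projected relaxation

$$U^0=\alpha,\qquad U^{t+1}=\Pi\big(U^t-\eta\,(F(U^t)+\lambda U^t)\big).\tag{4}$$

**Property 1.** *The following bounds hold on every network.*

1. *If the library is reciprocal or cooperative, $\lambda=0$ and $\eta=1/L$, then $\sum_{t\ge0}\ell(U^t,G)\le2L^2$.*
2. *If it is passive, $0<\lambda\le1$ and $\eta=\lambda/(10L^2)$, then $\ell(U^t,G)\le2\lambda^2+8L^2e^{-t\lambda^2/(20L^2)}$.*

The proof is in Appendix A.1.

**Overall architecture** We need only one of the three message channels of [1]. Latent states $H_v\in\mathbb R^d$ start at zero and evolve by

$$H_v^k=H_v^{k-1}+\Psi^k\Big(H_v^{k-1},B_v,\sum_{v'\sim v}\Phi^k(H_v^{k-1},A_{vv'},H_{v'}^{k-1})\Big).\tag{5}$$

The prediction after update $k$ is $\widehat U_i^k=\Pi_i(\Xi^k(H_i^k))$, and the last prediction is the output. The blocks $\Phi^k,\Psi^k,\Xi^k$ are continuous neural networks, from a class with the universal approximation property on compact sets.

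**Message passing** Take $d=r$. A node stores its current value, and a device stores its port currents. At odd updates, node $i$ sums the currents of its devices with coefficients $w_e/m_i$ and applies (4). At even updates, each device gathers its port values and evaluates its law. The first update produces $\Pi_i(0)=\alpha_i$, so update $2t+1$ produces $U^t$.

These blocks are continuous on compact sets, and extend continuously to the whole space. Fix a degree bound and a number of updates. Replacing the blocks by accurate enough neural networks then changes each prediction arbitrarily little in the maximum norm, uniformly over networks. The same holds for the loss, since $F$ is $L$-Lipschitz in that norm.

## 4 Passivity, Reciprocity and Cooperation are the Only Routes to Bounded Depth

Call a network *shunted* if every node carries a shunt, however small its weight. Call it *plain* if every non-Dirichlet node has limits $[0,1]$.

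**Theorem 1.** *For a library as in Section 2.1, the following are equivalent.*

- *(a) The library is passive.*
- *(b) Every shunted network has exactly one equilibrium.*
- *(c) Every plain shunted network has at most one state with $F_i=0$ at all non-Dirichlet nodes.*
- *(d) The library is uniformly solvable.*

**Sketch of the proof** (details in Appendices A.2–A.4) If the library is not passive, then every exponent is violated by some device, and finitely many violations cover $[1,\infty]$. We encode each one as a polynomial. Pólya's positivity theorem combines these polynomials into a weighted network, with signals at geometrically spaced amplitudes, in which every current opposes its signal. Gaussian elimination reduces this network to a negative conductance. That element produces two solutions, and a hysteresis loop that no continuous solver can follow.

Condition (c) contains no norm, no constant and no inequality constraint. It nevertheless forces the quantitative bound of Property 1.

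**Theorem 2.** *Consider a library as in Section 2.1.*

1. *Suppose it is passive, reciprocal or cooperative. For all $\varepsilon\in(0,1]$ and $D$, there are a DSS with latent dimension $r$ and $O(L^2\varepsilon^{-1}\log(2L/\varepsilon))$ updates, and a set $K$ of its updates, such that*
$$\frac1{|K|}\sum_{k\in K}\ell(\widehat U^k,G)\le\varepsilon$$
*on every network of degree at most $D$. In the passive case, $K$ can consist of the last update alone.*

2. *Suppose it is none of the three. Then there are $\varepsilon_0>0$ and a class $\mathcal G_0$ of networks, of bounded degree and using finitely many parameters, weights and limits, such that:*
   - *(i) for every $k$, there is a distribution on $\mathcal G_0$ under which every local solver of depth $k$ has expected loss at least $\varepsilon_0$;*
   - *(ii) given $G\in\mathcal G_0$, finding a state with $\max_i|R_i|\le\varepsilon_0$ is PPAD-hard.*

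**Sketch of the proof** (details in Appendices A.1 and A.5–A.7) Part 1 follows from Property 1. In part 2, each missing property supplies one resource. Failure of passivity gives amplification, failure of cooperation gives a change of sign, and failure of reciprocity gives one-way influence. Together they simulate any circuit of clipped affine gates, which yields (ii). For (i), we build a sparse random circuit on which a shallow solver would have to compute a parity of unbounded depth.

**Corollary 1.** *A library as in Section 2.1 is statistically solvable if and only if it is passive, reciprocal or cooperative.*

Indeed, in part 1, for each $\mathcal D$ some $k\in K$ has expected loss at most $\varepsilon$, and the DSS can be stopped there. Part 2(i) gives the converse.

**Discussion** Choosing the stopping point needs only values of the loss, so it requires no solved instance. The two parts of Theorem 2 also separate the complexity of the maximum residual. With bounded degree and finitely many weights, $\max_iR_i^2=O(n\ell)$ on $n$ nodes. In the three positive cases, polynomially many steps of (4) in $n$ and $1/\varepsilon$ therefore produce an iterate with $\max_i|R_i|\le\varepsilon$.

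Part 2 uses interval limits and arbitrary topologies, so it makes no claim about planar meshes or equations without limits. Statement (i) concerns the mean residual and is unconditional. Statement (ii) concerns the maximum residual. PPAD-hardness for the mean would be a statement of the kind conjectured in [18], and is not claimed here.

## 5 Applications

This section places the two problems considered in [1], and some of their relatives, in the classification. Conductors, shunts and sources are always added to the devices listed.

### 5.1 Systems from a Discretized PDE

Finite element stiffness matrices for the Poisson equation are symmetric and positive semidefinite. A compact family of them is passive with $p=2$, hence uniformly solvable. The depth needed for a given loss (2) depends neither on the diameter nor on the condition number.

A finite volume flux gives the device $(f(u_1,u_2),-f(u_1,u_2))$. If $f$ is $C^1$, nondecreasing in $u_1$ and nonincreasing in $u_2$, this device is passive with $p=1$.

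Every intermediate exponent is also needed. For $1<p<\infty$, consider the linear devices

$$J_p^\pm=\begin{pmatrix}1-1/p&\pm1\\0&1/p\end{pmatrix}.$$

They are $p$-accretive by Young's inequality. Being $s$-accretive, with $1<s<\infty$, requires $1-1/p-y+y^s/p\ge0$ for all $y>0$. This expression vanishes at $y=1$, so its derivative must vanish there, which forces $s=p$. The conditions for $s=1$ and $s=\infty$ fail as well. In particular, $J_2^+$ and $J_3^+$ each give a uniformly solvable library, while together they fall under part 2 of Theorem 2.

### 5.2 AC power flow

With voltage magnitudes fixed at one, a line of admittance $g-\mathrm jb$, where $g\ge0$ and $b>0$, draws the real powers

$$g(1-\cos\theta)\pm b\sin\theta,\qquad\theta=\theta_1-\theta_2.$$

Let the angles range over an interval of length $\Theta>0$, rescaled to $[0,1]$.

**Corollary 2.** *The library generated by this line, with interval limits on the angles, is statistically solvable if and only if $g=0$ or $\Theta\le\arctan(b/g)$.*

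*Proof.* The Jacobian is a positive multiple of
$$\begin{pmatrix}c_+&-c_+\\-c_-&c_-\end{pmatrix},\qquad c_\pm=b\cos\theta\pm g\sin\theta.$$
It is symmetric for all $|\theta|\le\Theta$ exactly when $g=0$. Let $g>0$. If $\Theta\le\arctan(b/g)$, then $c_\pm\ge0$ and the library is passive with $p=\infty$. Otherwise $c_-<0$ somewhere. The negative diagonal entry excludes passivity, and the positive off-diagonal entry excludes cooperation. ∎

Lossless lines with variable magnitudes are also covered, by treating each angle and each log-magnitude as a scalar unknown. The real and reactive powers form the gradient of $\frac b2(V_1^2+V_2^2)-bV_1V_2\cos\theta$ in these variables. The library is therefore reciprocal.

## 6 Conclusions and Future Work

For scalar network equations with limits, solvability at bounded depth can be read from the Jacobians of the individual devices. Uniqueness on all shunted networks is equivalent to passivity in one $\ell^p$ norm, and to uniform super-generalization. Reciprocity and cooperation are the only other ways to obtain a small expected residual at bounded depth under every distribution.

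Three questions remain open. The first is the classification for vector unknowns whose coordinates cannot be wired to one another, which must account for saddle-point problems. The second is the classification without limits, where at least the linear libraries behave differently. The third is whether gradient descent finds the solvers shown here to exist.

## Broader Impact

This work is theoretical. Its guarantees bound a mean residual, which does not exclude large errors at a few nodes, or a large distance to the solution. Safety-critical uses need separate checks for both.

## A Mathematical proofs

We write $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$. For $u\in[\alpha_i,\beta_i]$, $g\in\mathbb R$ and $0<\eta\le1$,

$$|u-\Pi_i(u-g)|\le\eta^{-1}|u-\Pi_i(u-\eta g)|.\tag{6}$$

This holds because the left side is the minimum of $|g|$ and the distance from $u$ to the limit in the direction $-g$.

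### A.1 Proof of Property 1 and of Theorem 2, part 1

Use the norms $\|x\|_p=(\sum_i\mu_i|x_i|^p)^{1/p}$, which increase with $p$. We have $|F_i|\le L$. The matrix $DF$ has operator norm at most $L$ for $p=\infty$ by the row sums, and for $p=1$ by the column sums. By interpolation, the same holds for every $p$. Put $V^t=(U^{t+1}-U^t)/\eta$. By (6),

$$|R_i(U^t)|\le|V_i^t|+\lambda,\qquad|V_i^t|\le L+\lambda.\tag{7}$$

**Reciprocal case** Each $\varphi_a$ is the gradient of a function $E_a$ on its cube. Thus $F$ is the gradient, for the $\mu$-weighted inner product, of $E(U)=\sum_ew_eE_{a_e}(U_e)/\sum_im_i$. The oscillation of $E$ is at most $L$. The projection inequality gives $\langle F(U^t),V^t\rangle\le-\|V^t\|_2^2$. Since $F$ is $L$-Lipschitz and $\eta=1/L$,

$$E(U^{t+1})\le E(U^t)-\|V^t\|_2^2/(2L).$$

Summing over $t$ and using (7) gives the claim.

**Cooperative case** The matrix $I-\eta DF$ has nonnegative entries, so the update preserves the coordinatewise order. Since $U^1\ge U^0$, the sequence is nondecreasing. Hence $V_i^t\ge0$ and $\sum_tV_i^t\le1/\eta=L$. By (7), $\sum_tR_i(U^t)^2\le L^2$.

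**Passive case** We first note that $\|e^{-sDF}\|_p\le1$ for $s\ge0$, with $DF$ evaluated at any fixed state. For $1<p<\infty$, summing (3) over the devices with weights $w_e$ shows that $\|x\|_p^p$ is nonincreasing along $\dot x=-DF\,x$. For $p=1$ or $\infty$, diagonal dominance is preserved by sums, and gives $\|I-sDF\|_p\le1$ for small $s$. Taking powers and a limit gives the bound.

For any matrix $Y$ with $\|Y\|\le1$, we have $\|e^{-Y}-I+Y\|\le\|Y\|^2$. Therefore

$$\|I-\eta(DF+\lambda I)\|_p\le e^{-\eta\lambda}+4\eta^2L^2\le1-\eta\lambda+5\eta^2L^2=1-\frac{\lambda^2}{20L^2}.\tag{8}$$

The set of states is convex and $\Pi$ is nonexpansive, so the update (4) is a contraction with this factor. Consequently

$$\|V^t\|_2^2\le\|V^t\|_\infty\|V^t\|_p\le4L^2e^{-t\lambda^2/(20L^2)}.$$

Together with (7), this proves Property 1.

**Theorem 2, part 1** Put $T=\lceil160L^2\varepsilon^{-1}\ln(32L^2/\varepsilon)\rceil$. In the passive case, take $\lambda^2=\varepsilon/8$. Then $\ell(U^T,G)\le\varepsilon/2$. In the other two cases, the mean loss over $0\le t<T$ is at most $2L^2/T\le\varepsilon/2$. Section 3 realizes these iterates by a DSS with at most $2T+1$ updates, up to an error $\varepsilon/2$ in the loss. ∎

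### A.2 Simulating matrices by networks

A *gadget* is a network in which some nodes, the *terminals*, have not yet been given limits and may carry no device. The other nodes are *internal*.

Let $M$ be an $s\times s$ matrix. A gadget with $s$ terminals *simulates $M$ at amplitude $\sigma$ with error $\delta$* if the following holds. Set the terminals to $\frac12+\sigma x$, for any $x\in[-1,1]^s$, and take any values of the internal nodes at which their residuals vanish. Then:

- every non-Dirichlet internal node is strictly between its limits;
- the vector of total currents at the terminals is within $\sigma\delta$ of $\sigma Mx$ in the maximum norm.

Such internal values always exist, by Brouwer's theorem. By compactness, a given gadget is also *robust*: there is $\tau>0$ such that both conclusions hold, with error $2\delta$, whenever the internal residuals are at most $\tau$ in absolute value.

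Let $\mathcal S$ be the class of matrices $M$ such that, for every $\delta>0$ and all small enough $\sigma>0$, some gadget simulates $M$ at amplitude $\sigma$ with error $\delta$.

**Lemma 1.** *The class $\mathcal S$ contains $\mathcal J$. It is closed under limits, nonnegative linear combinations, permutations of the indices, padding by zero rows and columns, principal submatrices, and Schur complements with respect to a positive diagonal entry.*

*Proof.* Limits, permutations and padding are immediate. For a nonnegative combination, scale the weights and join the gadgets at their terminals. For a principal submatrix, turn the unwanted terminals into Dirichlet nodes at $\frac12$.

For the Schur complement, suppose $M_{ss}>0$. Choose $C\ge1$ with $CM_{ss}>1+\sum_{j<s}|M_{sj}|$. Take a gadget for $M$ at amplitude $C\sigma$ with error $\delta/C$, where $\delta\le1$. Make its last terminal internal, with limits $\frac12\pm C\sigma$, and write its value as $\frac12+\sigma y$. For $x\in[-1,1]^{s-1}$, the currents are within $\sigma\delta$ of $\sigma M(x,y)$. The last current is positive at $y=C$ and negative at $y=-C$. So at equilibrium $|y|<C$, and that current vanishes. Solving for $y$ gives the Schur complement, with error at most a constant times $\delta$.

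Finally, let $J=D\varphi_a(u)$. By closure under limits, we may take $u$ in the open cube. Attach port $j$ of the device to an internal node with limits $u_j\pm2\sigma$. Join this node to terminal $j$ by a conductor of weight $W>2L$. Add sources so that all currents vanish when the internal nodes are at $u$ and the terminals are at $\frac12$.

At internal values $u+\sigma y$, the current at internal node $j$, divided by $\sigma$, is

$$\frac{\varphi_{a,j}(u+\sigma y)-\varphi_{a,j}(u)}\sigma+W(y_j-x_j).$$

The first term is at most $2L$ in absolute value. Hence no limit is reached at equilibrium, the expression vanishes, and $|y_j-x_j|\le2L/W$. The current at terminal $j$, divided by $\sigma$, is then

$$W(x_j-y_j)=(Jx)_j+O(L^2/W)+o(1)\qquad(\sigma\to0),$$

uniformly in $x$. Take $W$ large and then $\sigma$ small. ∎

### A.3 A library that is not passive simulates a negative conductance

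We use Pólya's theorem [14]: if a homogeneous polynomial $P(s,t)$ is positive on the segment $\Sigma=\{s,t\ge0,\ s+t=1\}$, then all coefficients of $(s+t)^NP$ are positive for every large $N$. Passing from pointwise to coefficientwise positivity in this way is in the spirit of [19].

**Lemma 2.** *If the library is not passive, there are $M\in\mathcal S$ and a vector $y$ such that $y_i(My)_i<0$ for every $i$.*

*Proof.* **Step 1: finitely many violations.** A *test* is a pair $(J,x)$, where $J\in\mathcal J$ and the numbers $|x_j|$ are nonzero and distinct. For $q\in[0,\infty]$, set

$$g_{J,x}(q)=\sum_j\operatorname{sign}(x_j)(Jx)_j\left(\frac{|x_j|}{\max_k|x_k|}\right)^q.$$

At $q=\infty$, only the term of largest modulus remains. For fixed $J$, this function is jointly continuous in $(x,q)$.

For each $q$, some $J\in\mathcal J$ is not $(q+1)$-accretive, and this gives a test with $g_{J,x}(q)<0$:

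- For $0<q<\infty$, slightly perturb a vector violating (3).
- For $q=0$, take a violating column $k$. Set $x_k=1$, and give the other entries tiny moduli and signs opposite to $J_{jk}$.
- For $q=\infty$, take a violating row $j$. Set $x_j=1$, and give the other entries moduli just below 1 and signs opposite to $J_{jk}$.

By compactness of $[0,\infty]$, finitely many tests $(J^\nu,x^\nu)$ satisfy $\min_\nu g_{J^\nu,x^\nu}(q)<0$ for all $q$. This property survives small perturbations and positive rescalings of the vectors. Taking $\kappa>1$ close to 1, we may therefore assume $|x_j^\nu|=\kappa^{n_j^\nu}$. For each $\nu$, the integers $n_j^\nu$ are distinct, with minimum $0$. Call their maximum $d_\nu$.

**Step 2: polynomials.** Define

$$P_\nu(s,t)=\sum_j\operatorname{sign}(x_j^\nu)(J^\nu x^\nu)_j\,s^{n_j^\nu}t^{d_\nu-n_j^\nu}.$$

At a point of $\Sigma$ with $s\ge t$, write $s/t=\kappa^q$ with $q\in[0,\infty]$. Then $P_\nu(s,t)=s^{d_\nu}g_{J^\nu,x^\nu}(q)$, so some $P_\nu$ is negative there. Add one more test, the conductor with $x=(\kappa,1)$. Its polynomial is $(\kappa-1)(s-t)$, which is negative for $s<t$. Now some $P_\nu$ is negative at every point of $\Sigma$.

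For small $\zeta>0$, the positive functions $c_\nu=\max(-P_\nu,0)+\zeta$ satisfy $\sum_\nu c_\nu P_\nu<0$ on $\Sigma$. Approximate them by polynomials, and homogenize using $s+t$. This gives forms $Q_\nu$, positive on $\Sigma$, such that the products $Q_\nu P_\nu$ have a common degree and their sum is negative on $\Sigma$.

Multiply every $Q_\nu$ by the same large power of $s+t$. By Pólya's theorem, we may assume that all coefficients of each $Q_\nu$ are positive, and that all $N+1$ coefficients of $\sum_\nu Q_\nu P_\nu$ are negative, where $N$ is its degree.

**Step 3: the matrix.** Use the indices $(l,\epsilon)\in\{0,\dots,N\}\times\{\pm1\}$, and set $y_{l,\epsilon}=\epsilon\kappa^l$. For each $\nu$, each monomial $\omega s^lt^{N-d_\nu-l}$ of $Q_\nu$, and each sign $\epsilon$, take a copy of $\omega\kappa^{-l}J^\nu$. Place its port $j$ at the index $(l+n_j^\nu,\ \epsilon\operatorname{sign}x_j^\nu)$. Let $M$ be the sum of these copies. By Lemma 1, $M\in\mathcal S$.

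On the ports of such a copy, $y$ equals $\epsilon\kappa^lx^\nu$. At the index $i$ of port $j$, the copy therefore contributes $\omega\operatorname{sign}(x_j^\nu)(J^\nu x^\nu)_j$ to $\operatorname{sign}(y_i)(My)_i$. Summing over copies, $\operatorname{sign}(y_i)(My)_i$ at $i=(l',\epsilon')$ is the coefficient of $s^{l'}t^{N-l'}$ in $\sum_\nu Q_\nu P_\nu$. This coefficient is negative. ∎

**Lemma 3.** *If the library is not passive, the $1\times1$ matrix $(-1)$ belongs to $\mathcal S$.*

*Proof.* Suppose it does not. Then every matrix of $\mathcal S$ has a nonnegative diagonal. We claim that $\det(M+\Lambda)>0$ for every $M\in\mathcal S$ and every diagonal $\Lambda$ with positive diagonal entries.

This is clear in size one. In size $s$, add $\Lambda_{ss}$ to $M_{ss}$. The resulting matrix is in $\mathcal S$, because the library contains the shunt. Its last diagonal entry is positive, so its Schur complement $M'$ is in $\mathcal S$. If $\Lambda'$ is the remaining part of $\Lambda$, then

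$$\det(M+\Lambda)=(M_{ss}+\Lambda_{ss})\det(M'+\Lambda'),$$

which is positive by induction.

Now take $M$ and $y$ from Lemma 2, and set $\Lambda_{ii}=-(My)_i/y_i>0$. Then $(M+\Lambda)y=0$, a contradiction. ∎

### A.4 Proof of Theorem 1

**(a) implies (b), (c) and (d).** Statement (d) was proved in A.1. In a shunted network, let $\lambda>0$ be the smallest fraction of a node's mass that comes from shunts. Then $U\mapsto F(U)-\lambda U$ is assembled from the same devices, with smaller nonnegative shunt weights and the same normalizing masses. Estimate (8) applies to it. So $U\mapsto\Pi(U-\eta F(U))$ is a contraction, and its fixed points are the equilibria. This proves (b), which implies (c).

For the converses, suppose the library is not passive. By Lemma 3, fix a gadget simulating $(-1)$ at some amplitude $\sigma$ with error $1/16$.

**(c) fails.** Add a shunt of tiny weight at each internal node. An internal equilibrium of the new gadget has tiny residuals in the old one, so robustness applies. Set the terminal to $\frac12\pm\sigma$, and choose an internal equilibrium in each case. All non-Dirichlet internal nodes then carry zero current, and the two terminal currents satisfy $c_+<0<c_-$.

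Add a shunt of weight $(c_--c_+)/(2\sigma)$ at the terminal. The two currents become equal, and a source cancels both. Finally, give every non-Dirichlet node the limits $[0,1]$. The result is a plain shunted network with two solutions.

**(d) fails.** Return to the original gadget, and give its terminal the limits $\frac12\pm\sigma$. For $b\in[-2,2]$, attach to the terminal the sources $+1$ and $-1$, with weights $\sigma(3-b)/2$ and $\sigma(3+b)/2$. Neither the graph nor the masses depend on $b$.

When the internal residuals are small, the terminal current at the value $\frac12+\sigma x$ is within $\sigma/8$ of $-\sigma(x+b)$. So there is $\varepsilon>0$ such that every state of loss at most $\varepsilon$ satisfies

$$x+b\ge\tfrac12\ \Rightarrow\ x\ge\tfrac34,\qquad x+b\le-\tfrac12\ \Rightarrow\ x\le-\tfrac34.$$

Suppose a DSS has loss at most $\varepsilon$ for every $b$. Its output $x(b)$ is continuous. The function $x(b)+b$ is at most $-1$ at $b=-2$, and at least $1$ at $b=2$. It therefore takes the values $-\frac12$ and $\frac12$ at some points $b_1<b_2$, respectively. The two implications give $b_1\ge\frac14$ and $b_2\le-\frac14$, a contradiction. ∎

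### A.5 Simulating circuits

From now on, the library is neither passive, nor reciprocal, nor cooperative.

**Lemma 4.** *The class $\mathcal S$ contains $\begin{pmatrix}0&-b\\-c&0\end{pmatrix}$ for all real $b$ and $c$.*

*Proof.* Let $\mathcal C$ be the set of pairs $(b,c)$ for which this holds. It is a convex cone, invariant under exchanging the two coordinates. By Lemma 3 and the shunt, $\mathcal S$ contains all diagonal matrices. Hence $(-M_{jk},-M_{kj})\in\mathcal C$ for all $M\in\mathcal S$ and $j\ne k$. The conductor gives $(1,1)\in\mathcal C$.

If $(b,c)$ and $(b',c')$ are in $\mathcal C$, then

$$\begin{pmatrix}0&0&-b\\0&0&-c'\\-c&-b'&1\end{pmatrix}\in\mathcal S.$$

Its Schur complement shows that $(bb',cc')\in\mathcal C$.

Since the library is not cooperative, $\mathcal C$ contains a pair $(b,c)$ with $c<0$. If $b\le0$, add $(c,b)$ to it. If $b>0$, multiply it by $(c,b)$. In both cases we obtain $(-1,-1)\in\mathcal C$.

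Since the library is not reciprocal, $\mathcal C$ contains a pair $(b,c)$ with $b\ne c$. It then contains $(b,c)-c(1,1)=(b-c,0)$ and $(c,b)-b(1,1)=(c-b,0)$. By symmetry, $\mathcal C=\mathbb R^2$. ∎

A *clipped circuit* has unknowns $x_i\in[-1,1]$, constants $b_i$, and wires $j\to i$ with $j\ne i$, each carrying a real coefficient. Parallel wires are allowed. Let $z_i(x)$ be $b_i$ plus the sum, over wires $j\to i$, of the coefficient times $x_j$. The *error* at $i$ is $|x_i-\operatorname{clip}z_i(x)|$.

**Lemma 5.** *Fix $\delta>0$, a bound on the number of wires at an unknown, and a finite set of coefficients and constants. There are $\sigma,\tau,C>0$ and a rule that replaces each unknown by a node, and each wire by a gadget depending only on its coefficient. The resulting networks have bounded degree and use finitely many data. For any state $U$, the values $x_i=(U_i-\frac12)/\sigma$ satisfy:*

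1. *if all residuals are at most $\tau$ in absolute value, then all errors are at most $\delta$;*
2. *the mean error is at most $\delta+C\,\ell(U,G)$.*

*Proof.* For a wire $j\to i$ with coefficient $c$, use a gadget for $\begin{pmatrix}0&-c\\0&0\end{pmatrix}$ on the terminals $(i,j)$. Take all these gadgets with a small error and a common rational amplitude $\sigma$. Give node $i$ the limits $\frac12\pm\sigma$. Attach to it a unit shunt and a source that together draw $\sigma(x_i-b_i)$.

Suppose the residuals are at most $\tau$ at $i$ and inside all gadgets attached to $i$. If the gadget errors and $\tau$ are small enough, robustness gives $m_iF_i=\sigma(x_i-z_i(x)+\rho)$ with $|\rho|\le\delta/2$. Since $m_i\ge1$, inequality (6) with $\eta=1/m_i$ gives

$$|x_i-\operatorname{clip}(z_i(x)-\rho)|\le m_i\tau/\sigma.$$

For $\tau$ small, the error at $i$ is thus at most $\delta$. This proves statement 1.

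All masses lie between two positive constants, and a circuit with $n$ unknowns gives $O(n)$ nodes. So at most $O(n\ell/\tau^2)$ nodes have a residual exceeding $\tau$. Each of them affects at most two unknowns, and every error is at most 2. This proves statement 2. ∎

### A.6 Proof of Theorem 2, part 2(ii)

In the Pure-Circuit problem, each variable is the output of exactly one gate, and the variables of a gate are distinct. One must assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates.

- NOR, with inputs $u,v$ and output $w$. If both inputs are 0, then $w=1$. If either input is 1, then $w=0$.
- PURIFY, with input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If $u\in\{0,1\}$, both outputs equal $u$.

This problem is PPAD-complete [15]. We may assume bounded fan-out, by distributing each variable through a tree of PURIFY gates. Such a tree copies the values 0 and 1 faithfully, and an input equal to $\bot$ imposes no extra condition on a gate.

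Build a clipped circuit as follows. For NOR, set $z_w=-4(x_u+x_v+1)$. For PURIFY, set $z_v=4x_u+2$ and $z_w=4x_u-2$. Read $x\ge\frac34$ as 1, $x\le-\frac34$ as 0, and anything else as $\bot$.

Suppose all errors are at most $\frac14$. At a NOR gate, two inputs 0 give $z_w\ge2$, and an input 1 gives $z_w\le-3$. At a PURIFY gate, $z_v\ge2$ if $x_u\ge0$, and $z_w\le-2$ if $x_u\le0$. If $|x_u|\ge\frac34$, both $z_v$ and $z_w$ have the sign of $x_u$ and modulus at least 1. So every gate is satisfied. Lemma 5 with $\delta=\frac14$ completes the reduction. ∎

### A.7 Proof of Theorem 2, part 2(i)

Two ideas are borrowed here. A parity rule on a binary tree is used by Simon and Tomkowicz [16] to exclude measurable approximate equilibria. Sparse random instances with hidden types are used against local algorithms by Yoshida [17].

A *label* is a pair $(\xi,\theta)$ with $\xi\in\{\pm1\}$ and $\theta\in\{j/512:0\le j<256\}$. Define

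$$g_{\xi,\theta}(v_1,v_2)=\operatorname{clip}\big(1024\,\xi\,(|v_1+v_2|-1-\theta)\big).$$

For a labelled binary tree $X$, write $X_1,X_2$ for the two subtrees below the root, and $g_X$ for the function given by the root label.

**Lemma 6.** *Let $X$ be the infinite binary tree with independent uniform labels. If $f(X)\in[-1,1]$ depends on finitely many levels, then*

$$\mathbb E\,\big|f(X)-g_X(f(X_1),f(X_2))\big|>2^{-11}.$$

*Proof.* Suppose not. Let $s(X)\in\{\pm1\}$ be the sign of $g_X(f(X_1),f(X_2))$, with zero counted as positive. Given the subtrees, at most one of the 256 values of $\theta$ puts this quantity strictly inside $(-1,1)$. By Markov's inequality,

$$\Pr\big(|f(X)-s(X)|>\tfrac18\big)\le\tfrac1{256}+8\cdot2^{-11}=\tfrac1{128}.$$

If $|f(X_j)-s(X_j)|\le\frac18$ for $j=1,2$, then $|f(X_1)+f(X_2)|-1$ is within $\frac14$ of $s(X_1)s(X_2)$. Since $0\le\theta<\frac12$, this forces $s(X)=\xi s(X_1)s(X_2)$. That identity thus fails with probability at most $\frac1{64}$, and

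$$\|s(X)-\xi s(X_1)s(X_2)\|_{L^2}\le\tfrac14.$$

Let $a_t$ be the $L^2$ norm of the conditional expectation of $s(X)$ given the first $t$ levels. The root label and the two subtrees are independent, and $\xi$ has mean zero. Hence $a_0\le\frac14$ and $a_{t+1}\le a_t^2+\frac14$. By induction, $a_t\le\frac12$ for all $t$. But $s$ depends on finitely many levels, so $a_t=1$ for large $t$, a contradiction. ∎

**Step 1: the random circuit.** Put $\delta=2^{-26}$. Let $S$ be a large integer, to be chosen independently of the depth $k$. A *type* is a labelled binary tree with $k+2$ levels, and a *key* is one with $k+1$ levels. Each type $X$ determines three keys: its subtrees $X_1$ and $X_2$, and its truncation $X_0$ to the first $k+1$ levels.

Create $N$ *cells* of each type, and let $n$ be their total number. A cell of type $X$ has $2S$ output slots with key $X_0$. On each side $j\in\{1,2\}$, it has $S$ input slots with key $X_j$. For uniform $X$, each of $X_0,X_1,X_2$ is uniform, so every key has as many input slots as output slots. Match them by a uniform random bijection, independently for each key.

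A cell with root label $(\xi,\theta)$ has five unknowns $v_1,v_2,y_+,y_-,u$, with equations

$$v_j=\operatorname{clip}(\tilde u_j),\qquad y_\pm=\operatorname{clip}\big(\pm(v_1+v_2)-1\big),\qquad u=\operatorname{clip}\big(1024\,\xi\,(y_++y_-+1-\theta)\big).$$

Here $\tilde u_j$ is the mean of the unknowns $u$ of the cells matched to the $S$ input slots of side $j$. For $|v|\le2$, we have $\operatorname{clip}(v-1)+\operatorname{clip}(-v-1)+1=|v|-1$. Therefore, if $e$ is the sum of the five errors of a cell of type $X$,

$$|u-g_X(\tilde u_1,\tilde u_2)|\le1024\,e.\tag{9}$$

Apply Lemma 5 to obtain a random network $G$. The circuit uses only the root labels of the cells, so its coefficients and degrees do not depend on $k$. Neither do the constant $C$, the degree of $G$, and its finite set of data.

**Step 2: the input slots are representative for every state.** For an assignment $u\in[-1,1]^n$, let $\bar u(X)$ be its mean over the cells of type $X$. For a key $Y$, let $\bar u(Y)$ be its mean over the cells with $X_0=Y$. Let $Z(u)$ be the mean, over cells and sides, of $|\tilde u_j-\bar u(X_j)|$.

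Fix $u$. Each $\tilde u_j$ is the mean of $S$ samples drawn without replacement from a population of mean $\bar u(X_j)$. Thus $\mathbb EZ(u)\le S^{-1/2}$.

Exchanging the partners of two slots changes $Z(u)$ by at most $2/(Sn)$. Reveal the partners of the $2Sn$ input slots one at a time. The completions following two different choices can be coupled by one exchange, so the resulting martingale has increments at most $2/(Sn)$. Azuma's inequality gives

$$\Pr\big(Z(u)>S^{-1/2}+\delta\big)\le\exp(-\delta^2Sn/16).$$

The function $Z$ is 2-Lipschitz in the maximum norm, and $[-1,1]^n$ has a $\delta$-net of at most $(3/\delta)^n$ points. Fix $S>16\delta^{-2}\ln(3/\delta)$. By a union bound, with probability tending to 1 as $N\to\infty$,

$$Z(u)\le4\delta\quad\text{for all }u\in[-1,1]^n.\tag{10}$$

Assume (10), and take any state $U$. The function $g_X$ is 1024-Lipschitz in each argument. Average (9) over the cells, apply Jensen's inequality within each type, and bound the mean of $e$ by $5(\delta+C\ell)$ using Lemma 5. For a uniform type $X$, this gives

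$$\mathbb E_X\big|\bar u(X)-g_X(\bar u(X_1),\bar u(X_2))\big|\le1024\,\big(13\delta+5C\,\ell(U,G)\big).\tag{11}$$

**Step 3: a local solver cannot use the last level of a type.** Call two cells adjacent when they have matched slots. The *view* of a cell is its ball of radius $k$, with the root labels and the slot connections. It determines the ball of radius $k$, in the Interaction Graph, around the node representing the cell's unknown $u$.

Explore the matchings from one cell, or from two distinct cells. As $N\to\infty$, the probability of meeting a cell twice tends to zero. The views converge in total variation to independent random trees, generated by the following rules from a cell of type $X$.

- Through an input slot of side $j$, one reaches a uniform output slot of a uniform type $X'$ with $X'_0=X_j$.
- Through an output slot, one chooses a uniform side $j$, and reaches a uniform input slot on that side of a uniform type $X'$ with $X'_j=X_0$.

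We claim that for $t\le k$, the law of the limiting view to radius $t$ depends only on the first $t+1$ levels of $X$. The claim includes views with one slot omitted. For $t=0$, only the root label is seen. For $t\ge1$, under either rule, the law of the first $t$ levels of $X'$ depends only on the first $t+1$ levels of $X$. The branches are independent given $X$, so the claim follows by induction.

Fix a local solver of depth $k$ and a value of its seed. By the claim, the expected value it assigns to $u$ on the limiting view of type $X$ is a number $f(X_0)\in[-1,1]$ that depends only on $X_0$. The views of two distinct cells, with their identifiers, are asymptotically independent. Chebyshev's inequality therefore gives $\bar u(X)-f(X_0)\to0$ in probability for every type. It follows that $\bar u(Y)-f(Y)\to0$ in probability for every key. These convergences are uniform over solvers and seeds, because outputs are bounded and the views converge in total variation.

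**Step 4: conclusion.** Apply Lemma 6 to $f$. With probability tending to 1, the left side of (11) is at least $2^{-11}-2^{-16}$. Since $1024\cdot13\delta=13\cdot2^{-16}$, we obtain

$$5120\,C\,\ell(U,G)\ge2^{-12}$$

with probability tending to 1, uniformly over solvers and seeds. For $N$ large enough, every local solver of depth $k$ therefore has expected loss at least $2^{-13}/(5120\,C)$. This constant does not depend on $k$.

Let $\mathcal G_0$ consist of the networks built here and in A.6. Let $\varepsilon_0$ be the smaller of this constant and the tolerance $\tau$ used in A.6. This proves Theorem 2. ∎
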